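\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{xcolor,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Err}{\mathrm{L}_D}
\newcommand{\E}{\mathbb{E}}

\title{Monotone Learning by Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is monotone if an extra training example never raises its expected error. Bousquet, Daniely, Kaplan, Mansour, Moran, and Stemmer (2022) proved that in multiclass classification any algorithm can be made monotone by an efficient black-box transformation. The price is a constant factor in the sample size $m$ and an additive $O(\sqrt{\log m/m})$ in the error, whatever the number of labels.

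We give a short proof of this theorem. Our learner keeps weights on a pool of hypotheses and lets every pair of them bet on each new example. The expected effect of a bet on the error is minus a square, and a hypothesis cannot keep winning because its weight is at most one. The only inequalities needed are Cauchy--Schwarz and $\ln(1+u)\ge u-u^2$. The argument also gives a fast rate for small losses, and it extends to all bounded loss functions on a finite label set.
\end{abstract}

\section{Introduction}
Many natural learning rules occasionally get worse when their training set grows. \citet{BDKMMS} showed that in classification this defect can always be repaired, at little cost in accuracy. Their construction tests hypotheses against each other on held-out blocks of data. A test may pick the wrong hypothesis, and much of their proof goes into paying for such mistakes. This suggests a question.
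\begin{center}
Can a learner use each new example in a way that does no harm on average?
\end{center}
A known multiplicative update has exactly this property. We show how to feed it the hypotheses of an arbitrary algorithm, and obtain a proof of the theorem that takes about a page and a half.

\paragraph{Notation.}
The domain is $X$, and the $k$ labels are identified with $Y=\mathbb{Z}_k$. The loss of a hypothesis $h:X\to Y$ under a distribution $D$ on $X\times Y$ is $\Err(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. For $i\in Y$, the \emph{shift} $h+i$ is the hypothesis $x\mapsto h(x)+i \bmod k$. A \emph{random guess} is a constant hypothesis with a uniformly random label. Under every $D$ its expected loss is $\alpha=1-1/k$.

A learning algorithm maps finite samples to hypotheses. As in \citet{BDKMMS}, it may be randomized, and expectations include its coins. We make the usual assumption that its predictions are measurable.

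\subsubsection*{Monotone Learners}
\begin{definition}[Monotonicity]
An algorithm $M$ is \emph{monotone} if, for every distribution $D$, the sequence $\E_{S\sim D^m}\Err(M(S))$, $m=0,1,2,\ldots$, is non-increasing.
\end{definition}

\begin{theorem}\label{t:main}
For every $k$ and every learning algorithm $A$ with $k$ labels there is an algorithm $M$, running in polynomial time given black-box access to $A$ and its output hypotheses, such that:
\begin{enumerate}
\item $M$ is monotone.
\item For every distribution $D$, every $m\ge1$, and every integer $0\le m'\le m/2$,
\[
\E_{S\sim D^m}\Err(M(S))\le \E_{S\sim D^{m'}}\Err(A(S))+20\sqrt{\frac{\ln(m+1)}{m}}.
\]
\end{enumerate}
\end{theorem}

Theorem~1.2 of \citet{BDKMMS} asserts Item~1, and Item~2 with error term $O(\sqrt{\log m/m})$ for \emph{some} $m'$ between $m/30-1$ and $m$. It follows by taking $m'=\lfloor m/2\rfloor$. As in their work, the error term does not depend on $k$. Their applications follow too: $M$ is Bayes consistent whenever $A$ is, and distribution-free bounds on the expected excess loss of $A$ pass to $M$.

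\subsection{Informal Explanation}

\paragraph{Betting on the Next Example.}
Suppose that we output a hypothesis at random according to some weights. Let two hypotheses $f,g$ bet a stake $b$ on a fresh example: if exactly one of them errs, it hands weight $b$ to the other. On average $f$ gains weight $b(\Err(g)-\Err(f))$, so the expected loss of our output changes by
\[
-b\bigl(\Err(f)-\Err(g)\bigr)^2\le 0.
\]
We never need to know which hypothesis is better. We let all pairs bet, with stakes proportional to the product of their weights.

\paragraph{Funding New Hypotheses.}
A new hypothesis $h$ needs some initial weight. We take it from a reserve that is parked on the random guess. Since $h$ might be worse than guessing, we give the weight to the shift of $h$ that classifies the current example correctly. On average this shift is at least as good as guessing, so funding does no harm either.

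\paragraph{Why Does This Learn?}
Whenever $h$ is correct, it is itself the shift that gets funded, with weight at least $1/\mathrm{poly}(m)$. If $h$ were much better than the pool, its weight would then grow exponentially and exceed one. So the pool competes with $h$ on average over the rounds. By monotonicity, the last round is at least as good as that average.

\subsection{Technical Contributions}
The contribution is the construction and its short analysis, which rests on two observations.
\begin{itemize}
\item[(i)] Betting and funding are each harmless in expectation, one example at a time (Proposition~\ref{p:mon}). Hence there are no blocks, hold-out tests, or concentration inequalities, and monotonicity does not depend on tuning one parameter against another.
\item[(ii)] A hypothesis can wait for its funding until the first example it gets right, because until then it cannot outperform the pool (Lemma~\ref{l:product}). This makes the rate independent of $k$ without any uniform convergence argument.
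\end{itemize}
Sections~\ref{s:framework} and~\ref{s:wrap} contain the whole proof and use no outside results. Section~\ref{s:ext} gives two extensions.

\subsection{Related Work}
\citet{DGL} asked whether a Bayes-consistent rule can be monotone, and \citet{Pestov} constructed one for two labels. \citet{VML19} posed the monotonicity problem for other learning tasks. \citet{VML20} and \citet{Mhammedi} obtained weaker forms of monotonicity by running a base algorithm on growing samples, as we also do. For the general theorem we know of no earlier proof other than that of \citet{BDKMMS}.

\paragraph{Comparing with the Original Proof.}
We take two ideas from \citet{BDKMMS}: cyclic shifts of the labels, and a vanishing probability of guessing at random. Their most technical step shows that randomized empirical risk minimization over the shifts of a hypothesis is monotone at every sample size (Lemma~4.2 in the arXiv version). We need only the passage from zero examples to one, which is Cauchy--Schwarz. Their chaining bound, their use of McDiarmid's inequality, and their balancing of test errors against noise have no counterpart here. Their algorithm is faster than ours, although both are polynomial and ours can match their $O(\log m)$ calls to $A$ (Remark~\ref{r:calls}).

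\paragraph{Multiplicative Updates.}
The betting step is not new. It is the Prod update of \citet{CMS} in the excess-loss form of \citet{GSE}. It also appears as the Weighted-Score Update of \citet{FPPV}, who derive it from wagering mechanisms. We follow their regret argument, which bounds the weight of one expert by $1$ and takes logarithms. Adding experts over time with small initial weights is standard; see \citet{HS} and \citet{MM}.

\paragraph{Other Notions of Monotonicity.}
On a fixed set of actions, it is classical that updates of this kind improve the expected payoff at every step. This is a stochastic form of the fundamental theorem of natural selection \citep{Fisher}. It is called \emph{absolute expediency} in the theory of learning automata \citep{LT} and in economics \citep{BMS}; see also \citet{Schlag}. We have not found it applied to the monotonization of learning algorithms.

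\section{General Framework}\label{s:framework}
Fix step sizes $\eta_1,\eta_2,\ldots\in[0,1/2]$, to be chosen in Section~\ref{s:wrap}, and let
\[
\gamma_t=\frac{1}{t^2(t+1)}.
\]
Given examples $z_t=(x_t,y_t)$, write $h_s=A(z_1,\ldots,z_s)$ for $s\ge0$, and $\ell_t(f)=1[f(x_t)\ne y_t]$. The \emph{experts} are the shifts $h_s+i$. They are indexed by the pairs $(s,i)$, so we never test whether two of them are the same function. In round $t$, sums range over the experts with $s<t$.

\begin{tcolorbox}
\begin{center}
{\bf The Betting Algorithm $M$}
\end{center}
Input: a sample $z_1,\ldots,z_m$. Initially all weights $w_0(f)$ are zero.

\medskip
For $t=1,\ldots,m$, compute $h_{t-1}$ and obtain $w_t$ from $w_{t-1}$ in two steps.
\begin{enumerate}
\item {\bf Bet.} Multiply the weight of each expert $f$ by $1+\eta_t r_t(f)$, where
\[
r_t(f)=\sum_g w_{t-1}(g)\bigl(\ell_t(g)-\ell_t(f)\bigr).
\]
\item {\bf Fund.} For each $s<t$, add $\gamma_t$ to the weight of the unique shift of $h_s$ that is correct on~$z_t$.
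\end{enumerate}
Output each expert $f$ with probability $w_m(f)$. With the remaining probability $\frac1{m+1}$, output a random guess.
\end{tcolorbox}

The output is well defined: by induction, the weights $w_t$ are non-negative and sum to $1-\frac1{t+1}$. Indeed, given this for $t-1$, we have $|r_t(f)|\le1$, so the factors in Step~1 lie in $[\frac12,\frac32]$. Step~1 preserves the total because $\sum_f w_{t-1}(f)r_t(f)=0$ by antisymmetry. Step~2 adds $t\gamma_t=\frac1t-\frac1{t+1}$.

Now fix $D$ and let $z_1,z_2,\ldots$ be i.i.d.\ from $D$. The rounds do not depend on $m$, so the expected losses of $M$ on $t$ examples and of $A$ on $s$ examples are
\begin{equation}\label{e:curve}
e_t=\E\sum_f w_t(f)\Err(f)+\frac{\alpha}{t+1}
\qquad\text{and}\qquad
a_s=\E\,\Err(h_s).
\end{equation}
Write $\E_t$ for expectation conditioned on $z_1,\ldots,z_{t-1}$ and $h_0,\ldots,h_{t-1}$. This conditioning fixes $w_{t-1}$ and the experts of round $t$, and $z_t$ is independent of it. Hence $\E_t\,\ell_t(f)=\Err(f)$ for each of these experts.

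\subsection{Monotonicity}
\begin{proposition}\label{p:mon}
For every $t\ge1$ we have $e_t\le e_{t-1}$.
\end{proposition}
\begin{proof}
Put $w=w_{t-1}$. Under $\E_t$, the expected change in $\sum_f w(f)\Err(f)$ due to Step~1 is
\[
\eta_t\sum_{f,g}w(f)w(g)\bigl(\Err(g)-\Err(f)\bigr)\Err(f)
=-\frac{\eta_t}{2}\sum_{f,g}w(f)w(g)\bigl(\Err(f)-\Err(g)\bigr)^2\le0,
\]
where we averaged the terms $(f,g)$ and $(g,f)$.

For Step~2, fix $s<t$ and let $p_i=1-\Err(h_s+i)$. The funded shift is $h_s+i$ with probability $p_i$, and $\sum_i p_i=1$. By Cauchy--Schwarz, its expected loss is
\[
\sum_i p_i(1-p_i)=1-\sum_i p_i^2\le 1-\frac1k=\alpha.
\]
Thus round $t$ raises the first term of~\eqref{e:curve} by at most $t\gamma_t\alpha=\frac\alpha t-\frac\alpha{t+1}$. This is exactly the amount by which the second term drops.
\end{proof}

\subsection{Competitiveness}
Fix $m\ge1$ and $0\le s\le m/2$, and let $I$ be the set of integers in $(m/2,m]$. Note that $|I|\ge m/2$ and $\sum_{t\in I}1/t\le1$. Let $h$ be the expert $h_s+0$, and abbreviate $r_t=r_t(h)$ for $t\in I$.

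\begin{lemma}\label{l:product}
On every sample, $\prod_{t\in I}(1+\eta_t r_t)\le 3m^3$.
\end{lemma}
\begin{proof}
If $h$ errs on $z_t$, then $r_t\le0$ and the factor is at most $1$. So we may assume that $h$ is correct in some round of $I$. Let $\tau$ be the first such round. The factors up to and including round $\tau$ multiply to at most $3/2$. In round $\tau$ the expert $h$ is funded, so $w_\tau(h)\ge\gamma_\tau\ge 1/(2m^3)$. Later funding can only increase its weight, and therefore
\[
1\ge w_m(h)\ge\frac1{2m^3}\prod_{t=\tau+1}^m(1+\eta_t r_t).\qedhere
\]
\end{proof}

\begin{proposition}\label{p:comp}
We have $\displaystyle (e_m-a_s)\sum_{t\in I}\eta_t\le\ln(3m^3)+\frac12+\sum_{t\in I}\eta_t^2$.
\end{proposition}
\begin{proof}
For $u\ge-1/2$ we have $\ln(1+u)\ge u-u^2$, since the difference vanishes at $0$ and has derivative $u(1+2u)/(1+u)$. Taking logarithms in Lemma~\ref{l:product} gives
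\begin{equation}\label{e:regret}
\sum_{t\in I}\bigl(\eta_t r_t-\eta_t^2r_t^2\bigr)\le\ln(3m^3).
\end{equation}
For $t\in I$ we have $\E_t\,r_t=\sum_g w_{t-1}(g)\Err(g)-(1-\frac1t)\Err(h)$. By~\eqref{e:curve} and Proposition~\ref{p:mon},
\begin{equation}\label{e:drift}
\E\,r_t=e_{t-1}-\frac\alpha t-\Bigl(1-\frac1t\Bigr)a_s\ge e_m-a_s-\frac1t.
\end{equation}
Take expectations in~\eqref{e:regret}, and use~\eqref{e:drift}, $r_t^2\le1$, and $\sum_{t\in I}\eta_t/t\le1/2$.
\end{proof}

\section{Wrapping Up}\label{s:wrap}
\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose $\eta_t=\frac12\sqrt{\ln(t+1)/t}$, which is decreasing and at most $1/2$. Item~1 is Proposition~\ref{p:mon}. For Item~2, let $s=m'$ and $\lambda=\ln(m+1)$. Then
\[
\sum_{t\in I}\eta_t\ge\frac m2\,\eta_m=\frac{\sqrt{m\lambda}}4,
\qquad
\sum_{t\in I}\eta_t^2\le\frac\lambda4,
\qquad
\ln(3m^3)+\frac12\le\ln(5m^3)\le4\lambda.
\]
Proposition~\ref{p:comp} now gives $e_m-a_s\le17\sqrt{\lambda/m}$.

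Finally, $M$ calls $A$ once per round and stores only the $O(m^2)$ experts that have been funded. In total it makes $O(m^2)$ hypothesis evaluations and $O(m^3)$ arithmetic operations.
\end{proof}

The next two remarks concern implementation only.

\begin{remark}[Finite precision]
The running time remains polynomial if we count bit operations. In Step~1, $f$ receives $b(f,g)(\ell_t(g)-\ell_t(f))$ from $g$, where $b(f,g)=\eta_tw_{t-1}(f)w_{t-1}(g)$. Before reading $z_t$, round these stakes down, symmetrically and with relative error at most $1/t$. The total weight is still preserved, and Proposition~\ref{p:mon} holds with the same proof.

The factor of $h$ becomes $1+u_t$, where $|u_t|\le\eta_t$, $|u_t-\eta_tr_t|\le\eta_t/t$, and $u_t\le0$ if $h$ errs. (Put $u_t=\eta_tr_t$ if $w_{t-1}(h)=0$.) So Lemma~\ref{l:product} holds for these factors, and the right side of Proposition~\ref{p:comp} grows by at most $1/2\le3\lambda/4$. This turns $17$ into the stated constant $20$.

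Non-zero weights in round $t$ are at least $2^{-t}\gamma_t$, so dyadic stakes with $O(t)$ bits suffice. Every weight is an integer combination of such stakes and of $\gamma_1,\ldots,\gamma_m$, and so has $O(m\log m)$ bits.
\end{remark}

\begin{remark}[Fewer calls to $A$]\label{r:calls}
One may call $A$ only when $s$ is zero or a power of two, and set $h_s=h_{s-1}$ otherwise. The analysis is unchanged, since $z_t$ is still independent of the past. This uses $O(\log m)$ calls. For $m\ge2$, Item~2 then holds with $m'$ the largest power of two not exceeding $m/2$, and this $m'$ exceeds $m/4$.
\end{remark}

\section{Two Extensions}\label{s:ext}
\citet{BDKMMS} ask about faster rates and about other loss functions. Small changes to $M$ give partial answers. As before, $m\ge1$, $0\le s\le m/2$, and $\lambda=\ln(m+1)$.

\begin{proposition}[Small losses]\label{p:small}
With $\eta_t=1/2$ for all $t$, the algorithm $M$ is monotone and satisfies $e_m\le3a_s+32\lambda/m$.
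\end{proposition}
\begin{proof}
Proposition~\ref{p:mon} holds for any step sizes in $[0,1/2]$. Since $r_t\ge0$ when $h$ is correct, we have $r_t^2\le|r_t|\le r_t+2\ell_t(h)$. So~\eqref{e:regret} gives $\sum_{t\in I}(r_t-2\ell_t(h))\le4\ln(3m^3)$. Taking expectations and using~\eqref{e:drift}, we get $|I|(e_m-3a_s)\le4\ln(3m^3)+1\le16\lambda$.
\end{proof}

For example, a binary class of VC dimension $d$ has a learner whose expected loss on $s\ge1$ examples is $O(d/s)$ under every realizable distribution \citep{HLW}. It therefore has a monotone learner with realizable rate $O((d+\log m)/m)$.

\begin{proposition}[Bounded losses]\label{p:loss}
Replace the zero/one loss by any loss function $Y\times Y\to[0,1]$. In Step~2, add $\gamma_t/k$ to every shift of every $h_s$ with $s<t$. With the step sizes of Section~\ref{s:wrap}, the resulting algorithm is monotone and satisfies
\[
e_m\le a_s+17\sqrt{\frac\lambda m}+\frac{4\ln k}{\sqrt{m\lambda}}.
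\]
\end{proposition}
\begin{proof}
Let $\alpha\in[0,1]$ now be the expected loss of a random guess under $D$. For every $x$, the label $h_s(x)+i$ runs over $Y$ as $i$ does, so the shifts of $h_s$ have average loss exactly $\alpha$. Step~1 is analyzed as before, and Proposition~\ref{p:mon} follows. In Lemma~\ref{l:product}, take $\tau=\min I$. Then $w_\tau(h)\ge\gamma_\tau/k$, and the bound becomes $3km^3$. This adds $\ln k$ to the right side of Proposition~\ref{p:comp}.
\end{proof}

\section{Open Questions and Future Research}

\paragraph{Is the Logarithm Necessary?}
Our $\log m$ is the cost of growing a weight from $1/\mathrm{poly}(m)$ to a constant. We leave open whether the error term in Theorem~\ref{t:main} can be $O(1/\sqrt m)$, and whether the one in Proposition~\ref{p:small} can be $O(1/m)$.

\paragraph{Infinite Label Sets.}
The betting step works for any bounded loss. Only the funding step uses the labels, and its task is to embed a new hypothesis in a mixture that is no worse than a fixed default. For which regression losses can this be done?

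\end{document}
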